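# Optimal exponents for stable correlation screening with arbitrarily distributed predictors

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the screening of $p$ predictors from $n$ independent and identically distributed observations. The signal is measured by the stable correlation, and the predictors may have arbitrary distributions and dimensions. Suppose that the response distribution is fixed and that the $s$ active predictors have squared stable correlations of order at least $n^{-\kappa}$, $0\le\kappa<1$. We construct a procedure that misses an active predictor with probability $O(s\exp\{-Cn^{1-\kappa}\})$. If $\ln p=o(n^{1-\kappa})$, it also removes all predictors independent of the response with probability tending to one. For signals that vanish more slowly than $\ln n/n$, we identify the best constant in the underlying exponential inequality. When $\ln n\ll\ln p\ll n$ and $s\le p/2$, this determines the exact minimax signal threshold if $\ln s=o(\ln p)$, and at every sparsity level if the response is binary. In the remaining cases the threshold is determined within a factor of two. The procedure runs in polynomial time of high degree, and its optimal tuning depends on the response distribution.

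**Keywords** error exponent, feature screening, minimax threshold, stable correlation, sure screening property

**MSC(2020)** 62H20, 62C20, 62G10

## 1 Introduction

Marginal screening, initiated by Fan and Lv [6], reduces an ultrahigh dimensional problem by examining one predictor at a time. Li et al. [14] made it model-free by using the distance correlation, at the price of subexponential tail conditions. Ma et al. [16] relaxed these conditions by truncation.

Guo et al. [9] avoided moment conditions by introducing the stable correlation (SC). Their main result [9, Theorem 3.1] assumes that the squared SC of each active predictor is at least of order $n^{-\kappa}$ with $\kappa<1/2$. It bounds the probability of missing an active predictor by $O(s\exp\{-Cn^{1-2\kappa}\})$. The restriction $\kappa<1/2$ persists in the recent copula-based procedure of Cheng et al. [5].

The SC is a normalized Hilbert–Schmidt independence criterion (HSIC); see [17]. For the unnormalized HSIC, Kim and Schrab [11] obtained minimax testing rates up to constant factors. With a union bound, their results already allow $\kappa<1$, provided that the denominators of the SC stay away from zero. The same proviso is implicit in [9]. It excludes predictors that are rarely nonzero, predictors on a very small or very large scale, and many large groups of variables. Without it, no estimator of the SC is uniformly consistent (Proposition 2.1(C)).

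In this paper, we show that screening needs no such proviso, and we determine its exact cost. We replace the sample SC by a new statistic and obtain three results.

1. The statistic obeys exponential inequalities whose constants do not depend on the predictor (Theorem 2.2). For a fixed response distribution, they improve $n^{1-2\kappa}$ to $n^{1-\kappa}$ (Theorem 3.1).
2. The exponent is given by a function $R(\beta)$ of the response distribution, where $\beta>0$ weighs the two kinds of error. For vanishing signals of larger order than $\ln n/n$, it is optimal for every $\beta$ (Theorem 2.3).
3. In the ultrahigh dimensional regime (C2) below, the minimax signal threshold is found exactly for sparse models with any fixed response distribution, and for all sparsity levels with a binary response (Theorem 3.3). For unbalanced classes it lies strictly above the Gaussian selection boundary [4] (Proposition 4.1).

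Several ingredients come from earlier work. Rényi exponents for testing a *known* joint distribution against independence were derived in [12, 21]. The use of rare inputs in our lower bounds parallels [23], and the tilting argument goes back to [18]. Lemma A.1 is a Rényi duality of the kind studied in [13], and is related to the central condition of [22]. Testing independence with a function learned on part of the sample appears in [19]. Our proof also uses $L_2$ boosting [2], the energy increment method [8], sample compression [7] and the blocking idea of median-of-means estimation [15].

The new difficulty is that the informative observations may be so rare that a fixed training sample misses them. We handle it by crediting every informative region that the sample avoids directly to the exponent.

Section 2 introduces the statistic, and Section 3 applies it to screening. Section 4 works out the binary response, and Section 5 concludes. Appendix A contains the proofs.

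## 2 A new screening statistic

Fix $a\in(0,2]$ and write $S(x,x')=\exp(-\|x-x'\|^a)$ on any Euclidean space. Let $V$ be a predictor of any dimension and $Y\in\mathbb R^q$ a nonconstant response. Let $(V',Y')$ be an independent copy of $(V,Y)$, and put
$$\tilde S_V(v,v')=S(v,v')-\mathrm ES(v,V)-\mathrm ES(V,v')+\mathrm ES(V,V').$$
The quantities defined in [9] can be written as
$$Scov^2(V,Y)=\mathrm E\{\tilde S_V(V,V')S(Y,Y')\},\qquad Svar^2(V)=\mathrm E\tilde S_V(V,V')^2,$$
$$SC^2(V,Y)=\frac{Scov^2(V,Y)}{Svar(V)\,Svar(Y)}.$$
We set $SC=0$ when $V$ is constant, and write $\sigma=Svar(Y)$.

Since $S$ is positive definite, there is a continuous map $\phi$ from $\mathbb R^q$ to a separable Hilbert space $\mathcal H$ with $\langle\phi(y),\phi(y')\rangle=S(y,y')$. In particular $\|\phi\|=1$. Let $\mu=\mathrm E\phi(Y)$. Let $\tau^2$ be the smallest number such that
$$\mathrm E\exp\langle t,\phi(Y)-\mu\rangle\le\exp(\tau^2\|t\|^2/2)\quad\text{for all }t\in\mathcal H .$$

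Denote by $\mathcal F$ the set of nonconstant probability densities, with respect to the law of $Y$, that are bounded away from zero and infinity. For $f\in\mathcal F$ and $\beta\ge0$, define
$$\gamma_f=\|\mathrm E\{f(Y)\phi(Y)\}-\mu\|,\qquad \Delta_f(\beta)=1-\{\mathrm Ef(Y)^{1/(1+\beta)}\}^{1+\beta},$$
$$R(\beta)=\inf_{f\in\mathcal F}\Delta_f(\beta)/\gamma_f^2. \tag{2.1}$$
Here $\gamma_f>0$ because the kernel $S$ is characteristic.

**Proposition 2.1.** *The following hold for every nonconstant response.*

(A) *The function $R$ is concave, nondecreasing and bounded. Moreover, $R(\beta)\ge\min(\beta,1)/2$, and $R(\beta)\|\phi(Y)-\mu\|^2\le1$ almost surely.*

(B) $\lim_{\beta\downarrow0}R(\beta)/\beta=\inf_{f}\Delta_f'(0)/\gamma_f^2=1/(2\tau^2)$.

(C) *There is $\omega_0>0$ such that, for every $n$ and every estimator $\hat\omega$, the supremum of $\Pr(|\hat\omega-SC^2(V,Y)|\ge\omega_0)$ over scalar predictors $V$ is at least $1/2$.*

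In view of (C), we do not estimate the SC. Instead we search a list of functions $G(V)$ for one that predicts $\phi(Y)$ on observations not used to build it.

Let $Z_m=(V_m,Y_m)$, $m=1,\ldots,n$, be a random sample. Choose $\beta>0$, $c>0$, $\epsilon\in(0,1/10)$ and an integer $L$. Put $n_1=\lceil\epsilon n\rceil$ and $\nu=n_1^{-1}\sum_{m\le n_1}\phi(Y_m)$. Let $\Pi$ be the projection onto the closed unit ball of $\mathcal H$. Define
$$\chi(x)=x\,1\{n^{-2}\le|x|\le n^2\},$$
$$H_{ij}(v,v')=S(v,v')-S(v,V_j)-S(V_i,v')+S(V_i,V_j).$$

A **candidate** is obtained from $G\equiv\nu$ by at most $L$ steps, each of one of the forms
$$G\leftarrow G-\epsilon(G-\nu), \tag{2.2}$$
$$G(\cdot)\leftarrow\Pi\Big[G(\cdot)\pm\frac1{|I|}\sum_{m\in I}\chi\{2^lH_{ij}(\cdot,V_m)\}\{\phi(Y_m)-G(V_m)\}\Big]. \tag{2.3}$$
In (2.3), $i$ and $j$ are sample indices, $l\in\mathbb Z$, and $I$ is an interval of indices. An empty $I$ leaves $G$ unchanged. The **used set** $U$ of a candidate consists of $1,\ldots,n_1$ and all indices that occur as $i$, as $j$ or in $I$ in its steps.

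With $b=(1-\epsilon)c$, set
$$h_G(v,y)=\max\big[\epsilon/2,\ 1+b\{\|\phi(y)-G(v)\|^2-\|\phi(y)-\nu\|^2\}\big].$$
Our statistic is
$$T=\max_{\text{candidates}}\Big\{-\frac1\beta\sum_{m\notin U}\ln h_G(Z_m)\Big\}. \tag{2.4}$$
The candidate with no steps shows that $T\ge0$. For large $n$, at most $n^{7L}$ candidates need to be examined (see Appendix A), and each requires only kernel evaluations.

Let $\mathcal E=\{n_1\|\nu-\mu\|^2\le6\ln n\}$. This event depends on the responses alone.

**Theorem 2.2.** *There are positive constants $L$, $C$ and $w_0$, depending only on $(\beta,c,\epsilon)$, with the following property. Let $n\ge C$ and $c\le R(\beta)$. Then $\Pr(\mathcal E)\ge1-1/n$. For every $V$ independent of $Y$,*
$$\mathrm E(\mathrm e^{T}1_{\mathcal E})\le n^C. \tag{2.5}$$
*For every $V$,*
$$\mathrm E\,\mathrm e^{-\beta T}\le n^C\exp\big[-(1-7\epsilon)\,c\,n\min\{\sigma SC^2(V,Y),w_0\}\big]. \tag{2.6}$$

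The exponent in (2.6) is linear in $SC^2$, whereas the one obtained from [9, Theorem 2.2] is quadratic. Its coefficient can be brought arbitrarily close to $R(\beta)$. No statistic does better.

**Theorem 2.3.** *Fix the law of $Y$ and $\beta>0$. Let $w_n\to0$ with $nw_n/\ln n\to\infty$. Let $T_n$ be any statistics that satisfy (2.5) for all binary $V$ independent of $Y$, with some constant $C$ and some events determined by the responses whose probabilities tend to one. Then*
$$\sup\mathrm E\,\mathrm e^{-\beta T_n}\ge\exp[-\{R(\beta)+o(1)\}nw_n],$$
*where the supremum is over binary $V$ with $\sigma SC^2(V,Y)\ge w_n$.*

## 3 Feature screening procedure

Let $X_1,\ldots,X_p$ be predictors, or groups of predictors, with an arbitrary joint distribution. As in [9], let $\mathcal A$ index those on which the conditional distribution of $Y$ depends. Write
$$s=|\mathcal A|,\qquad\omega_k=SC^2(X_k,Y),\qquad\omega_{\min}=\min_{k\in\mathcal A}\omega_k .$$
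Let $\mathcal N$ index the predictors that are independent of $Y$. We compute the statistic $T_k$ in (2.4) from the sample of $(X_k,Y)$ and, for a threshold $\lambda>0$, select
$$\hat{\mathcal A}=\{k:T_k\ge\lambda\}.$$

**Theorem 3.1.** *Under the conditions of Theorem 2.2,*
$$\Pr(\mathcal A\subseteq\hat{\mathcal A})\ge1-sn^C\exp\{\beta\lambda-(1-7\epsilon)cn\min(\sigma\omega_{\min},w_0)\}. \tag{3.1}$$
*Moreover, for every integer $d\ge0$,*
$$\Pr(|\hat{\mathcal A}\cap\mathcal N|\le d)\ge1-n^{-1}-pn^C\mathrm e^{-\lambda}/(d+1). \tag{3.2}$$

By Proposition 2.1(A), the choice $\beta=1$, $c=1/2$ is valid for every response. It requires no knowledge of any distribution.

For comparison with [9], fix the law of $Y$ and consider the following condition.

(C1) $\omega_{\min}\ge c_0n^{-\kappa}$ for some $c_0>0$ and $0\le\kappa<1$.

Take $\lambda$ to be a small multiple of $n^{1-\kappa}$. Then (3.1) gives, for some $C'>0$,
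$$\Pr(\mathcal A\subseteq\hat{\mathcal A})\ge1-O(s\exp\{-C'n^{1-\kappa}\}).$$
If also $\ln p=o(n^{1-\kappa})$, then with probability tending to one every active predictor is ranked above every member of $\mathcal N$.

We next bound the size of $\hat{\mathcal A}$ when inactive predictors may depend on $Y$. The sum $\sum_k\omega_k$ used in [9, Theorem 3.2] cannot serve here. By the proof of Proposition 2.1(C), a predictor with arbitrarily small $\omega_k$ can produce the same data as an active one with probability close to one. We use instead the mutual information $\mathrm{MI}_k$ of $X_k$ and $Y$.

**Theorem 3.2.** *Under the conditions of Theorem 2.2, for every $x>0$,*
$$\mathrm E(|\hat{\mathcal A}|1_{\mathcal E})\le\sum_{k=1}^p\min(1,n\mathrm{MI}_k/x)+pn^C\mathrm e^{x-\lambda}/x .$$

We turn to optimality. Say that a procedure **succeeds** if it selects all of $\mathcal A$ and at most $d$ members of $\mathcal N$. The numbers $p$, $s$ and $d$ may vary with $n$. Put $u=\ln\{p/(d+1)\}$, and assume the following.

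(C2) The law of $Y$ is fixed, $1\le s\le p/2$, $u/\ln n\to\infty$, $u/n\to0$, and $(\ln s)/u\to\vartheta\in[0,\infty)$.

For $r>0$, let $\mathcal P_n(r)$ be the class of all joint distributions with the given response law, $|\mathcal A|=s$ and $\sigma\omega_{\min}\ge ru/n$. Define
$$\Lambda(\vartheta)=\inf_{\beta>0}\frac{\vartheta+\beta}{R(\beta)},\qquad
\Lambda_*(\vartheta)=\sup_{f\in\mathcal F}\inf_{\beta>0}\frac{(\vartheta+\beta)\gamma_f^2}{\Delta_f(\beta)}.$$

**Theorem 3.3.** *Assume* (C2).

(A) *If $r>\Lambda(\vartheta)$, there is a choice of $(\beta,c,\epsilon)$, depending on $r$, $\vartheta$ and the law of $Y$, for which $\hat{\mathcal A}$ with $\lambda=(1+\epsilon)u$ succeeds with probability tending to one, uniformly over $\mathcal P_n(r)$.*

(B) *If $r<\Lambda_*(\vartheta)$, then for every procedure the infimum of the success probability over $\mathcal P_n(r)$ tends to zero. This remains true when all predictors are required to be scalar and binary.*

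(C) *Always $\Lambda(\vartheta)/2\le\Lambda_*(\vartheta)\le\Lambda(\vartheta)$. The equality $\Lambda_*(\vartheta)=\Lambda(\vartheta)$ holds in each of these cases:*

- *$\vartheta=0$, where the common value is $2\tau^2$;*
- *$Y$ takes two values, with $\vartheta$ arbitrary;*
- *$R$ is differentiable at a point attaining the infimum in $\Lambda(\vartheta)$.*

In particular, if $s\le n$ and $\ln n\ll\ln p\ll n$, the exact threshold for $d=0$ is
$$\omega_{\min}\sim\frac{2\tau^2}{Svar(Y)}\cdot\frac{\ln p}{n}$$
for every fixed response distribution. It is governed by the sub-Gaussian constant of $\phi(Y)$, which can exceed the largest eigenvalue of its covariance operator.

## 4 Example: binary response

**Proposition 4.1.** *Let $Y$ take two values with probabilities $\pi$ and $1-\pi$, and assume* (C2). *The minimax threshold for $n\omega_{\min}/u$ is*
$$\frac{\Lambda(\vartheta)}\sigma=\inf_{\beta>0}\ \sup_{x\in(0,1),\,x\ne\pi}\ \frac{(\vartheta+\beta)(x-\pi)^2}{\pi(1-\pi)\{1-J(x)^{1+\beta}\}}, \tag{4.1}$$
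*where $\alpha=1/(1+\beta)$ and $J(x)=\pi^{1-\alpha}x^\alpha+(1-\pi)^{1-\alpha}(1-x)^\alpha$. It equals $2(1+\sqrt\vartheta)^2$ if $\pi=1/2$, and is strictly larger otherwise. For $\vartheta=0$ and $\pi\ne1/2$, it equals*
$$\frac{1-2\pi}{\pi(1-\pi)\ln\{(1-\pi)/\pi\}}. \tag{4.2}$$

For $d=0$, the value $2(1+\sqrt\vartheta)^2$ is the exact recovery boundary of the Gaussian sequence model [4]. Thus the Gaussian boundary can be attained over all predictor distributions only when the classes are balanced. The constant (4.2) is about $4.05$ for $\pi=0.1$ and $21.5$ for $\pi=0.01$, against the Gaussian value $2$.

## 5 Conclusion

A lower bound on the stable correlation suffices for sure screening, with no other condition on the predictors. For vanishing signals of larger order than $\ln n/n$, the best exponent is the function $R$ in (2.1).

Two questions remain open. When $\vartheta>0$ and the optimal $\beta$ is a corner of $R$, we locate the threshold only within a factor of two. Also, the search in (2.4) is too large for routine use, and a fast algorithm with the same exponent would be valuable.

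## Appendix A

Throughout, $\alpha=1/(1+\beta)$, so that $\alpha\beta=1-\alpha$.

**Lemma A.1.** (a) *For $y\ge1$, we have $\Pr(n_1\|\nu-\mu\|^2>6y)\le\mathrm e^{-y}$.*

(b) *Let $c\le R(\beta)$, and fix $\nu$ with $c\|\nu-\mu\|^2\le\epsilon^2/16$. Then $b\|\phi(Y)-\nu\|^2\le1-\epsilon/2$ almost surely, so the floor $\epsilon/2$ in $h_G$ has no effect. For each $x\in\mathcal H$, the variable $h=1+b\{\|\phi(Y)-x\|^2-\|\phi(Y)-\nu\|^2\}$ satisfies*
$$(\mathrm Eh^{-1/\beta})^\beta\le1+2c\|\nu-\mu\|^2/\epsilon^2 .$$

*Proof.* (a) The variable $\|\nu-\mu\|$ has mean at most $n_1^{-1/2}$, and changing one observation changes it by at most $2/n_1$. By the bounded difference inequality, it exceeds $(1+\sqrt{2y})/\sqrt{n_1}$ with probability at most $\mathrm e^{-y}$. Finally, $(1+\sqrt{2y})^2\le6y$.

(b) Proposition 2.1(A), whose proof does not use this lemma, gives
$$b\|\phi(Y)-\nu\|^2\le(1-\epsilon)(1+\epsilon/4)^2\le1-\epsilon/2.$$
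Hence $h\ge\epsilon/2$. Let $f$ be the density proportional to $h^{-1-1/\beta}$. Direct substitution shows that
$$(\mathrm Eh^{-1/\beta})^\beta=\{1-\Delta_f(\beta)\}/\mathrm E(fh).$$
The numerator is at most $1-c\gamma_f^2$, also when $f\equiv1$. With $\mu_f=\mathrm E(f\phi)$, the denominator satisfies
$$\mathrm E(fh)=1+b\{\|\mu_f-x\|^2-\|\mu_f-\nu\|^2\}\ge1-c\gamma_f^2-c\|\nu-\mu\|^2/\epsilon .$$
Here we used $\|\mu_f-\nu\|^2\le\gamma_f^2/(1-\epsilon)+\|\nu-\mu\|^2/\epsilon$. Since also $\mathrm E(fh)\ge\epsilon/2$, the claim follows. $\square$

*Proof of Proposition 2.1.* (A) The map $\beta\mapsto(1+\beta)\ln\mathrm Ef^{1/(1+\beta)}$ is the perspective of a convex function, and so is convex. Thus $\Delta_f$ is concave. Also $\Delta_f(0)=0$ and $0\le\Delta_f\le1$, so $\Delta_f$ is nondecreasing. Hence $R$ is concave, nondecreasing and bounded.

Let $t=\mathrm E|f-1|/2$. The vector $\mathrm E\{(f-1)\phi\}$ is $t$ times a difference of two averages of $\phi$. These have norm at most one and a nonnegative inner product, so $\gamma_f^2\le2t^2$. By the Cauchy–Schwarz inequality, $t^2\le1-(\mathrm E\sqrt f)^2=\Delta_f(1)$. Thus $R(1)\ge1/2$, and concavity and monotonicity give the bound for all $\beta$.

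If $y$ is in the support of $Y$, densities in $\mathcal F$ that concentrate near $y$ have $\gamma_f\to\|\phi(y)-\mu\|$. The last claim follows from $R(\beta)\gamma_f^2\le1$.

(B) We have $\Delta_f'(0)=\mathrm E(f\ln f)$. Put $c_*=\inf_f\Delta_f'(0)/\gamma_f^2$. By concavity, $R(\beta)/\beta\le c_*$. Following [1], take $f\propto\exp\langle t,\phi\rangle$ with $t\in\mathcal H$. Then
$$\ln\mathrm E\exp\langle t,\phi-\mu\rangle\le\|t\|\gamma_f-\mathrm E(f\ln f)\le\|t\|^2/(4c_*),$$
so $c_*\le1/(2\tau^2)$.

Conversely, given $f$, put $t=\{\mathrm E(f\phi)-\mu\}/(\tau^2+\beta)$ and $W=\langle t,\phi-\mu\rangle$. Hölder's inequality, followed by Hoeffding's lemma under the density $f$, gives
$$1-\Delta_f(\beta)\le\mathrm E(f\mathrm e^{-\beta W})(\mathrm E\mathrm e^W)^\beta\le\exp\Big\{-\frac{\beta\gamma_f^2}{2(\tau^2+\beta)}\Big\}.$$
Since $\gamma_f^2\le2$, this yields $\liminf_{\beta\downarrow0}R(\beta)/\beta\ge1/(2\tau^2)$.

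(C) Take a set $O$ with $0<\Pr(Y\in O)<1$, and let $V_t=t1\{Y\in O\}$. The value $SC^2(V_t,Y)=:3\omega_0$ is positive and does not depend on $t>0$. Obtain $V_t^*$ by replacing $V_t$ with $1$, independently, with probability $\delta$.

As $t\to0$, $V_t^*$ tends to a nonconstant variable independent of $Y$. By dominated convergence, $SC^2(V_t^*,Y)\to0$. The two samples are within $n\delta$ in total variation. For small $t$, one of the two error probabilities is therefore at least $(1-n\delta)/2$. Let $\delta\to0$. $\square$

*Proof of Theorem 2.2.* All constants depend only on $(\beta,c,\epsilon)$. We take $w_0$ small and $n$ large in terms of them. The bound on $\Pr(\mathcal E)$ is Lemma A.1(a).

To prove (2.5), condition on $V_1,\ldots,V_n$. The statistic depends on $l$ only through the matrix with entries $\chi\{2^lH_{ij}(V_m,V_{m'})\}$. For given $(i,j)$, this matrix is nonzero for at most $n^2(4\log_2n+1)$ values of $l$. So each step has at most $n^7/2$ distinct choices. Hence $T$ is a maximum over at most $n^{7L}$ sequences of steps, and the list depends only on the $V_m$.

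For each sequence, condition also on $(Y_m)_{m\in U}$. On $\mathcal E$, Lemma A.1(b) bounds the conditional mean of $\prod_{m\notin U}h_G(Z_m)^{-1/\beta}$ by $\exp\{12c\ln n/(\beta\epsilon^3)\}$. Summing over the list proves (2.5).

We prove (2.6) in three steps. Put $w=\min\{\sigma SC^2(V,Y),w_0\}$. Since $T\ge0$, we may assume that $cnw\ge\ln n$. By Lemma A.1(a), except with probability $\mathrm e^{-cnw}$,
$$\|\nu-\mu\|^2\le6cw/\epsilon. \tag{A.1}$$
Fix the first $n_1$ observations so that (A.1) holds. Lemma A.1(b) then applies, since $w_0$ is small.

**Step 1: A potential.** In Steps 1 and 2, $\mathrm E$ integrates over fresh copies $Z=(V,Y)$ and $Z'$, with the sample held fixed. Let $K=\tilde S_V/Svar(V)$. For an $\mathcal H$-valued function $\xi$ of $Z$, write
$$\|\xi\|_2^2=\mathrm E\|\xi(Z)\|^2,\qquad(K\xi)(v)=\mathrm E\{K(v,V')\xi(Z')\},\qquad[\xi]^2=\mathrm E\langle\xi,K\xi\rangle .$$
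The kernel $K$ is centered and positive semidefinite, and $\mathrm EK^2=1$. Its operator norm is thus at most one. Hence $[\cdot]$ is a seminorm, and
$$\|K\xi\|_2\le[\xi]\le\|\xi\|_2,\qquad[\phi-\nu]^2=\sigma SC^2(V,Y)\ge w. \tag{A.2}$$

A *state* consists of a candidate $G$, with used set $U$, and a measurable set $B$ that contains no $Z_m$ with $m\notin U$. Its residual and potential are
$$g(v,y)=\{\phi(y)-G(v)\}1_{B^c}(v,y),\qquad\Phi=\|\phi-\nu\|_2^2-\|g\|_2^2 .$$
Note that $\|g\|\le2$. By Lemma A.1(b),
$$\mathrm E(h_G1_{B^c})=1-b\Phi-\mathrm E\{(1-b\|\phi-\nu\|^2)1_B\}\le1-b\Phi. \tag{A.3}$$

We start from $G\equiv\nu$ and $B=\emptyset$, where $\Phi=0$. We update the state in rounds and stop as soon as $\Phi\ge(1-4\epsilon)w$. The construction uses the true distribution and serves only to exhibit a good candidate. Whenever several indices qualify, the first is chosen.

**Step 2: One round.** Suppose that $\Phi<(1-4\epsilon)w$. Let $\xi=\phi-\nu-g$, which equals $G-\nu$ on $B^c$.

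*Case 1: $\|\xi\|_2^2\ge(1-\epsilon)^2w$.* Then
$$\|\xi\|_2^2+2\mathrm E\langle\xi,g\rangle=\Phi<(1-2\epsilon)\|\xi\|_2^2,$$
so $\mathrm E\langle\xi,g\rangle<-\epsilon\|\xi\|_2^2$. We apply (2.2), which replaces $g$ by $g+\epsilon\xi1_{B^c}$. This raises $\Phi$ by at least $\epsilon^2\|\xi\|_2^2\ge\epsilon^2w/2$.

*Case 2: $\|\xi\|_2^2<(1-\epsilon)^2w$.* By (A.2) and the triangle inequality,
$$\Theta:=[g]^2\ge\epsilon^2w .$$
Let $\bar g=\mathrm Eg=\mu-\nu-\mathrm E\xi$. By (A.1), $\|\bar g\|^2\le C_1\Theta$ for a constant $C_1$.

For distinct indices $i,j$, put
$$H(v,v')=\frac{H_{ij}(v,v')}{Svar(V)}=K(v,v')-K(v,V_j)-K(V_i,v')+K(V_i,V_j),$$
and let $H^*$ be the transposed kernel. Call the pair *good* if
$$\mathrm E\langle g,Hg\rangle\ge\Theta/2,\qquad\mathrm EH^2\le M,\qquad\|Hg\|_2^2+\|H^*g\|_2^2\le M\Theta. \tag{A.4}$$
We claim that, for a large constant $M\ge1$, a pair of fresh observations is good with probability at least $p_0=(1+C_1)^{-2}/8$. Indeed,
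$$(Hg)(v)=(Kg)(v)-(Kg)(V_i)-\{K(v,V_j)-K(V_i,V_j)\}\bar g,$$
$$\mathrm E\langle g,Hg\rangle=\Theta-\langle(Kg)(V_i)+(Kg)(V_j),\bar g\rangle+K(V_i,V_j)\|\bar g\|^2 .$$
Now average over $(V_i,V_j)$, using (A.2) and the fact that $K$ is centered. The first quantity in (A.4) has mean $\Theta$ and second moment at most $(1+C_1)^2\Theta^2$. By the Paley–Zygmund inequality, the first condition holds with probability at least $2p_0$. The second quantity has mean $4$, and the third has mean at most $4(1+C_1)\Theta$. Markov's inequality proves the claim.

If no unused pair is good, the construction *fails*. Otherwise we choose a good pair and add $i$ and $j$ to $U$. Define
$$\zeta(v,y)=\langle(H^*g)(v),g(v,y)\rangle,\qquad\psi(v)=\mathrm EH(V,v)^2 .$$
For an interval $I$ of unused indices, let $\bar\zeta$ and $\bar\psi$ be the averages of $\zeta(Z_m)$ and $\psi(V_m)$ over $I$. Put
$$A(v)=|I|^{-1}\sum_{m\in I}H(v,V_m)g(Z_m),$$
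so that $\mathrm E\langle g,A\rangle=\bar\zeta$.

Suppose that $t>0$ and $t\|A\|_2^2\le|\bar\zeta|$. We claim that some step (2.3) raises $\Phi$ by at least
$$t|\bar\zeta|/2-8n^{-2}(1+t^2\bar\psi). \tag{A.5}$$
Take the sign of $\bar\zeta$, and choose $l$ so that $t'=2^lSvar(V)\in(t/2,t]$. Unused observations lie outside $B$, so $g(Z_m)=\phi(Y_m)-G(V_m)$ for $m\in I$. The projection $\Pi$ does not increase the distance to $\phi(y)$. If $\chi$ were the identity, the gain would therefore be at least
$$2t'|\bar\zeta|-t'^2\|A\|_2^2\ge t|\bar\zeta|/2 .$$
Since $|\chi(x)-x|\le n^{-2}(1+x^2)$, inserting $\chi$ moves the new $G$ by at most $2n^{-2}(1+t^2\bar\psi)$ in $L_1$. The squared loss is $4$-Lipschitz on the unit ball, and (A.5) follows.

For a small constant $\eta$, fixed in (c) below, let
$$D=\{(v,y):\zeta(v,y)^2>\eta w(1+\psi(v))\}.$$
There are three possibilities.

(a) *Some unused $Z_m$ lies in $D$.* Take $I=\{m\}$ and $t=|\bar\zeta|/\{4(1+\bar\psi)\}$. This is allowed because $\|A\|_2^2\le4\bar\psi$. Put $x=\bar\zeta^2/(1+\bar\psi)$, so that $x>\eta w$. Since $w\ge1/(cn)$, the gain (A.5) is at least
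$$x/8-8n^{-2}(1+x)\ge\eta w/16 .$$

(b) *No unused observation lies in $D$, and $\|g1_D\|_2^2\ge\eta w$.* Replace $B$ by $B\cup D$, and make the step (2.3) with this pair and $I=\emptyset$. The result is again a state, and $\Phi$ rises by at least $\eta w$.

(c) *No unused observation lies in $D$, and $\|g1_D\|_2^2<\eta w$.* Consider intervals of length $n_2=\lceil1/(8cw)\rceil$. In $A$ and $\bar\zeta$, multiply the $m$th summand by $1_{D^c}(Z_m)$. This changes nothing on unused intervals.

For an interval of fresh observations, the modified quantities have the following moments, by (A.4) and the definition of $D$:

- $\bar\zeta$ has mean at least $\Theta/2-\sqrt{M\Theta\eta w}$;
- $\bar\zeta$ has variance at most $\eta w(1+M)/n_2\le8c\eta(1+M)w^2$;
- $\|A\|_2^2$ has mean at most $4M/n_2+(\sqrt{M\Theta}+\sqrt{M\eta w})^2$;
- $\bar\psi$ has mean at most $M$.

Recall that $w\le\Theta/\epsilon^2$. Fix $\eta$ so small that the first bound is at least $\Theta/4$ and the second is at most $\Theta^2/384$. The third is at most $M_1\Theta$ for a constant $M_1\ge1$.

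Call the interval *good* if
$$\bar\zeta\ge\Theta/8,\qquad\|A\|_2^2\le6M_1\Theta,\qquad\bar\psi\le6M .$$
By the inequalities of Chebyshev and Markov, a fresh interval is good with probability at least $1/2$. If no unused interval is good, the construction *fails*. Otherwise we apply (A.5) to a good interval with $t=1/(48M_1)$. The gain is at least $\epsilon^2w/(1000M_1)$.

**Step 3: Summing over the possible runs.** Every completed round raises $\Phi$ by at least $\delta w$, for a constant $\delta>0$, and adds one step to the candidate. With $L=\lceil1/\delta\rceil$, the construction therefore stops or fails within $L$ rounds.

For small $w_0$ we have $n_2\le1/(4cw)\le n/(4\ln n)$. Hence, at all times,
$$|U|\le n_1+L(n_2+2)\le2\epsilon n .$$
The set $U$ is a union of at most $3L+1$ intervals. So its complement contains at least $n/4$ disjoint pairs. It also contains at least $n/(2n_2)\ge2cnw$ disjoint intervals of length $n_2$.

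The *record* of a run lists the case and the indices chosen in each round, and how the run ended. There are at most $n^{4L}$ records. Fix one, with final used set $U$. Replaying the rules with the recorded choices expresses all the successive $G$, $B$, $H$ and $D$ as functions of $(Z_m)_{m\in U}$ alone. Condition on these observations; the others remain independent copies of $Z$. Values of $(Z_m)_{m\in U}$ that are incompatible with the record contribute nothing.

If the record ends in failure, it can occur only when all the disjoint unused pairs, or all the disjoint unused intervals, are not good. Its conditional probability is at most
$$\max\{(1-p_0)^{n/4},2^{-2cnw}\}\le\mathrm e^{-cnw},$$
provided that $w_0\le p_0/(4c)$. On this event we use $\mathrm e^{-\beta T}\le1$.

If the record ends with $\Phi\ge(1-4\epsilon)w$, then
$$\mathrm e^{-\beta T}1\{\text{the record occurs}\}\le\prod_{m\notin U}h_G(Z_m)1_{B^c}(Z_m).$$
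By (A.3), the conditional mean of the right side is at most
$$\exp\{-b(1-4\epsilon)(1-2\epsilon)nw\}\le\exp\{-(1-7\epsilon)cnw\}.$$
Summing over the records, and adding the probability that (A.1) fails, proves (2.6). $\square$

*Proof of Theorem 2.3.* Fix $f\in\mathcal F$, and let $V\in\{0,1\}$ satisfy $\Pr(V=1\mid Y)=xf(Y)$. Then $K(v,v')=(v-x)(v'-x)/\{x(1-x)\}$, and so
$$\sigma SC^2(V,Y)=x\gamma_f^2/(1-x). \tag{A.6}$$
Take $x=w_n/\gamma_f^2$ and $\rho=1-\Delta_f(\beta)$. Given the responses, let $P_1$ be the resulting law of $(V_1,\ldots,V_n)$. Let $P_0$ be the law of $n$ independent Bernoulli$(\rho x)$ variables.

Put $\Psi=\sum_{\mathbf v}P_1(\mathbf v)^\alpha P_0(\mathbf v)^{1-\alpha}$. Since $\mathrm Ef^\alpha=\rho^\alpha$, the law of large numbers gives
$$\ln\Psi=x\sum_{m}\{\rho^{1-\alpha}f(Y_m)^\alpha-\alpha f(Y_m)-(1-\alpha)\rho\}+O(nx^2)=-\alpha nx\{\Delta_f(\beta)+o_P(1)\}.$$
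Let $\mathcal E_n$ be the events in the statement, and let $\mathrm E_1$ and $\mathrm E_0$ denote expectations under the two joint laws. By Hölder's inequality,
$$\mathrm E(\Psi1_{\mathcal E_n})\le(\mathrm E_1\mathrm e^{-\beta T_n})^\alpha\{\mathrm E_0(\mathrm e^{T_n}1_{\mathcal E_n})\}^{1-\alpha}.$$
Therefore
$$\mathrm E_1\mathrm e^{-\beta T_n}\ge n^{-C\beta}\exp[-nw_n\{\Delta_f(\beta)/\gamma_f^2+o(1)\}].$$
Since $\ln n=o(nw_n)$ and $f$ is arbitrary, the theorem follows. $\square$

*Proof of Theorem 3.1.* For $k\in\mathcal A$, we have $\Pr(T_k<\lambda)\le\mathrm e^{\beta\lambda}\mathrm E\mathrm e^{-\beta T_k}$. Then (2.6) and a union bound give (3.1).

The event $\mathcal E$ is the same for all predictors. By (2.5), $\mathrm E(|\hat{\mathcal A}\cap\mathcal N|1_{\mathcal E})\le pn^C\mathrm e^{-\lambda}$. Markov's inequality gives (3.2). $\square$

*Proof of Theorem 3.2.* Let $\mathcal B_k=\{T_k\ge\lambda\}\cap\mathcal E$. Under the product of the marginal laws of $X_k$ and $Y$, this event has probability at most $n^C\mathrm e^{-\lambda}$. Apply the entropy inequality $\mathrm E_PW\le\mathrm{KL}(P\|Q)+\ln\mathrm E_Q\mathrm e^W$ to $W=x1_{\mathcal B_k}$. It gives
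$$x\Pr(\mathcal B_k)\le n\mathrm{MI}_k+n^C\mathrm e^{x-\lambda}.$$
Combine this with $\Pr(\mathcal B_k)\le1$, and sum over $k$. $\square$

*Proof of Theorem 3.3.* (A) Choose $\beta$ with $rR(\beta)>\vartheta+\beta$, and put $c=R(\beta)$. Choose $\epsilon$ with $(1-7\epsilon)rc>\vartheta+(1+\epsilon)\beta$. Eventually $ru/n\le w_0$, and $\ln n=o(u)$. So the right sides of (3.1) and (3.2) tend to one.

(B) There are $f\in\mathcal F$ and $\delta\in(0,1)$ such that $r_f=r/\gamma_f^2$ satisfies
$$r_f\Delta_f(\beta)\le(1-\delta)(\vartheta+\beta)\quad\text{for all }\beta>0 .$$
If $r_f\Delta_f'(0)\le1-\delta$, take $\beta=0$. This is always the case when $\vartheta=0$. Otherwise, since $\Delta_f$ is bounded and smooth, we can take $\beta>0$ with $r_f\Delta_f'(\beta)=1-\delta$. In both cases,
$$r_f\Delta_f'(\beta)\le1-\delta,\qquad r_f\{\Delta_f(\beta)-\beta\Delta_f'(\beta)\}\le(1-\delta)\vartheta. \tag{A.7}$$

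Define $\rho$, $P_0$ and $P_1$ as in the proof of Theorem 2.3, now with $x=r_fu/n$. Draw $\mathcal A$ uniformly among the sets of size $s$. Given the responses, draw the $p$ data columns independently, from $P_1$ for $k\in\mathcal A$ and from $P_0$ otherwise. The active set is then $\mathcal A$, and $\mathcal N$ is its complement. By (A.6), each of these distributions belongs to $\mathcal P_n(r)$.

Let $\tilde f=\rho^{1-\alpha}f^\alpha$, and let $\tilde P$ be the law of a column with independent Bernoulli$(x\tilde f(Y_m))$ entries. Differentiating $\Delta_f$, and using $\mathrm E\tilde f=\rho$ and $\tilde f/f=(\tilde f/\rho)^{-\beta}$, we find
$$D_0:=\mathrm E\{\tilde f\ln(\tilde f/\rho)-\tilde f+\rho\}=\Delta_f'(\beta),$$
$$D_1:=\mathrm E\{\tilde f\ln(\tilde f/f)-\tilde f+f\}=\Delta_f(\beta)-\beta\Delta_f'(\beta).$$
With probability tending to one, the responses are such that $\ln(d\tilde P/dP_j)$ has mean $\{r_fD_j+o(1)\}u$ and variance $O(u)$ under $\tilde P$, for $j=0,1$. Fix such responses. By Chebyshev's inequality, every event $\mathcal B$ satisfies
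$$P_j(\mathcal B)\ge\{\tilde P(\mathcal B)-O(u^{-1/2})\}\exp[-\{r_fD_j+o(1)\}u-u^{3/4}]. \tag{A.8}$$

Let $W=dP_1/dP_0$, and let $z$ be a $(1-u^{-1/4})$-quantile of $W$ under $\tilde P$. By (A.7) and (A.8),
$$(p-s)P_0(W\ge z)/(d+1)\to\infty .$$
If $\beta>0$, then $\vartheta>0$, and the same bounds give $sP_1(W\le z)\to\infty$. If $\beta=0$, then $\tilde P=P_1$ and $P_1(W\le z)\to1$.

Write $W_k$ for the likelihood ratio of column $k$, and fix an integer $N$. Let $\mathcal G$ be the event that some active column has $W_k\le z$ and at least $(N+1)(d+1)$ inactive columns have $W_k\ge z$. By the conditional independence of the columns, $\Pr(\mathcal G)\to1$.

Now fix the data and the output $\hat{\mathcal A}$ of an arbitrary procedure. The posterior probability of a set $A$ of size $s$ is proportional to $\prod_{k\in A}W_k$. Let $\mathcal C$ be the collection of sets $A$ for which, if $\mathcal A=A$, the procedure succeeds and $\mathcal G$ holds.

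For $A\in\mathcal C$, exchange one fixed $k\in A$ with $W_k\le z$ for any $j\notin\hat{\mathcal A}$ with $W_j\ge z$. This produces at least $N(d+1)$ sets $A'$, each with posterior probability at least that of $A$. Each $A'$ arises from at most $d+1$ sets $A$. Indeed, $j$ is its only element outside $\hat{\mathcal A}$, and $k$ belongs to $\hat{\mathcal A}\setminus A'$, which has at most $d+1$ elements.

Thus $\mathcal C$ has posterior probability at most $1/N$. The average success probability is at most $1/N+o(1)$, and $N$ is arbitrary.

(C) Put $\varphi_f=\Delta_f/\gamma_f^2$. Then
$$\frac1\Lambda=\sup_{\beta}\inf_f\frac{\varphi_f(\beta)}{\vartheta+\beta}\le\inf_f\sup_\beta\frac{\varphi_f(\beta)}{\vartheta+\beta}=\frac1{\Lambda_*}.$$
For $\vartheta=0$, both sides equal $1/(2\tau^2)$, by concavity and Proposition 2.1(B).

Let $\vartheta>0$ from now on. Concavity and monotonicity give $\varphi_f(\beta)\le\varphi_f(\vartheta)(\vartheta+\beta)/\vartheta$. Hence $1/\Lambda_*\le R(\vartheta)/\vartheta\le2/\Lambda$.

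Suppose that $R$ is differentiable at an optimal $\beta_0$. Then $R'(\beta_0)=R(\beta_0)/(\vartheta+\beta_0)=1/\Lambda$. Take $f_j$ with $\varphi_{f_j}(\beta_0)\to R(\beta_0)$. The tangent to $\varphi_{f_j}$ at $\beta_0$ lies above $\varphi_{f_j}$, and hence above $R$. This forces its slope to tend to $R'(\beta_0)$. Therefore $\varphi_{f_j}(\beta)\le\{1+o(1)\}(\vartheta+\beta)/\Lambda$ uniformly in $\beta$, and $\Lambda_*=\Lambda$.

Finally, let $Y$ take the values $y_1$ and $y_0$ with probabilities $\pi$ and $1-\pi$. Parametrize $f$ by $x=\pi f(y_1)$. With $J$ as in Proposition 4.1,
$$\gamma_f^2=(x-\pi)^2\|\phi(y_1)-\phi(y_0)\|^2,\qquad\Delta_f(\beta)=F(x):=1-J(x)^{1/\alpha}. \tag{A.9}$$
We have $F(\pi)=F'(\pi)=0$ and
$$F''(x)=(1-\alpha)\{\pi(1-\pi)\}^{1-\alpha}\{x(1-x)\}^{\alpha-2}J(x)^{1/\alpha-2}. \tag{A.10}$$

Let $\theta_1$ and $\theta_0$ be the two summands of $J$ divided by $J$, and put $\Omega=\theta_1x^{-2}+\theta_0(1-x)^{-2}$. Then $J''/J=-\alpha(1-\alpha)\Omega$ and $(J'/J)^2\le\alpha^2\Omega$. Hence
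$$-\alpha\{x^{-2}+(1-x)^{-2}\}\le(\ln J)''\le0 .$$
Substituting in (A.10) gives $(\ln F'')''\ge x^{-2}+(1-x)^{-2}$, so $F''$ is convex. It follows that
$$\varphi(x,\beta):=\frac{F(x)}{(x-\pi)^2}=\int_0^1(1-t)F''\{\pi+t(x-\pi)\}\,dt \tag{A.11}$$
is convex in $x$, and it extends continuously to $[0,1]$.

The ratio $\varphi(x,\beta)/(\vartheta+\beta)$ is thus continuous and convex in $x$ on a compact interval. It is continuous and quasi-concave in $\beta\in(0,\infty)$. Under these conditions, Sion's theorem [20] allows $\min_x$ and $\sup_\beta$ to be interchanged. The supremum over $\beta$ is a finite, convex and lower semicontinuous function on $[0,1]$, and so is continuous. Removing the points $0$, $\pi$ and $1$ therefore does not change its infimum. Hence $\Lambda_*=\Lambda$. $\square$

*Proof of Proposition 4.1.* Here $\sigma=\pi(1-\pi)\|\phi(y_1)-\phi(y_0)\|^2$. By (A.9),
$$\sigma R(\beta)=\pi(1-\pi)\min_x\varphi(x,\beta),$$
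and Theorem 3.3 gives (4.1). By (A.10) and (A.11), $\pi(1-\pi)\varphi(\pi,\beta)=\beta/\{2(1+\beta)\}$.

If $\pi=1/2$, convexity and symmetry place the minimum at $x=\pi$. The threshold is then
$$\inf_{\beta>0}2(\vartheta+\beta)(1+\beta)/\beta=2(1+\sqrt\vartheta)^2 .$$

If $\pi\ne1/2$, then $J'(\pi)=0$ and (A.10) give $F'''(\pi)\ne0$. So $x=\pi$ does not minimize (A.11), and $\sigma R(\beta)<\beta/\{2(1+\beta)\}$ for every $\beta>0$. For $\vartheta>0$ the infimum defining $\Lambda$ is attained, because $R$ is continuous and bounded and vanishes at zero. The inequality between the thresholds is therefore strict.

For $\vartheta=0$, the threshold is $2\tau^2/\sigma$. The optimal sub-Gaussian variance proxy of a Bernoulli$(\pi)$ variable is $(1-2\pi)/(2z)$, where $z=\ln\{(1-\pi)/\pi\}$; see [3, 10]. This gives (4.2), which equals $2\sinh(z)/z>2$. $\square$
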